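\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\dinit}{\delta_{\mathrm{init}}}

\begin{document}
\title{Exact growth conditions on the model Hessians for the global convergence of nonmonotone trust-region methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahookhosh and Ghaderi proved that the gradients $g_k$ generated by two nonmonotone trust-region methods tend to zero if the model Hessians $B_k$ are bounded and the steps are $O(\|g_k\|)$. For unbounded $B_k$, the known growth conditions give only $\liminf\|g_k\|=0$, even for monotone methods. We determine exactly how much growth the full limit tolerates. Let $\|B_k\|\le M_k$, where $M_k\ge1$ does not decrease too quickly, and let $S_k=\sum_{j\le k}1/M_j$. For Lipschitz gradients we prove $\sum_k\|g_k\|^2/M_k<\infty$, and no step bound is needed if the averaging weights stay away from one. For Kurdyka--{\L}ojasiewicz objectives and bounded iterates, $S_k\to\infty$ implies the last-iterate estimate $\|g_k\|^2=o(M_k/S_k)$. On this class, $g_k\to0$ is guaranteed if and only if $M_k=O(S_k)$. In particular, $\|B_k\|=O(k^{1/2})$ suffices, and every larger exponent fails for some coercive polynomial in three variables. For uniformly positive definite models that are minimized exactly, the threshold is $2/3$. Without the Kurdyka--{\L}ojasiewicz property, no unbounded $M_k$ suffices. The traditional monotone method is included.
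\end{abstract}

\section{Introduction}
We study trust-region methods for the problem
\begin{equation}\label{e.prob}
\text{minimize } f(x)\quad\text{subject to } x\in\R^n,
\end{equation}
where $f$ is bounded below and has a continuous gradient $g=\nabla f$. Norms are Euclidean or spectral, and we write $f_k=f(x_k)$ and $g_k=g(x_k)$.

\medskip\noindent
{\bf Motivation \& history.}
At the iterate $x_k$, a trust-region method computes a step $d_k$ from the subproblem
\begin{equation}\label{e.sub}
\text{minimize } q_k(d):=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{subject to }\|d\|\le\delta .
\end{equation}
A nonmonotone method measures the progress of this step from a reference value $T_k\ge f_k$. {\sc Grippo} et al.\ \cite{GLL} used the largest recent function value as the reference in line searches, and {\sc Deng} et al.\ \cite{DXZ} brought this idea to trust regions. Averaged reference values were studied by {\sc Zhang \& Hager} \cite{ZH} and {\sc Gu \& Mo} \cite{GM}.

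{\sc Ahookhosh \& Ghaderi} \cite{AG} introduced two reference values that average over a finite window. Their main first-order result \cite[Theorem 11]{AG} is
\begin{equation}\label{e.lim}
\lim_{k\to\infty}\|g_k\|=0 .
\end{equation}
It assumes $\sup_k\|B_k\|<\infty$. Its proof also uses uniform continuity of $g$, a model error of order $\|d_k\|^2$, and, through \cite[Corollary 8]{AG}, a bound $\|d_k\|\le c\|g_k\|$.

Boundedness is hard to verify for quasi-Newton matrices, so unbounded models have a long history in the monotone case. {\sc Powell} \cite{Pow} proved $\liminf\|g_k\|=0$ when $\|B_k\|=O(k)$. {\sc Toint} \cite{Toi} obtained the same conclusion under the condition
\begin{equation}\label{e.toint}
\sum_{k}\Big(1+\max_{j\le k}\|B_j\|\Big)^{-1}=\infty ,
\end{equation}
and {\sc Grapiglia} et al.\ \cite{GYY} extended it to a wider family of methods. {\sc Leconte \& Orban} \cite{LO} and {\sc Diouane} et al.\ \cite{DHO} bounded the index of the first small gradient when $\|B_k\|=O(k^p)$.

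These results concern the best iterate. The full limit \eqref{e.lim} is known under \eqref{e.toint} if one also assumes that the Hessian bound times $f_k-f_{k+1}$ tends to zero \cite{Toi}, \cite[Section 8.4]{CGT}, which is a hypothesis on the outcome of the run. The recent framework of {\sc Rieussec \& Bastin} \cite{RB} likewise gives \eqref{e.lim} for bounded matrices and the lower limit under \eqref{e.toint}. {\sc Yuan} \cite{Yua} showed that the two conclusions differ when every decrease of $f$ is accepted. The next example indicates why they also differ under the usual ratio test.

\begin{exam}
For small $a>0$, consider the coercive polynomial
\[
f(t,y,z)=\tfrac a4t^4+y^2(1-y)^2+ayz+\tfrac12z^2 .
\]
Its values at $(t,0,0)$ and $(t,1,0)$ agree, while its gradients there are $(at^3,0,0)$ and $(at^3,0,a)$. An ill-conditioned model can move the iterates between these two lines while predicting very little decrease. Theorem \ref{t.power}(i) gives such a run with $\|B_k\|\le(k+1)^{2/3}$. Every step solves \eqref{e.sub} exactly and achieves at least the predicted decrease, yet $\|g_k\|\ge a$ infinitely often.
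\end{exam}

\noindent
{\bf Content.}
We analyze the methods of \cite{AG} under a bound $\|B_k\|\le M_k$, where $\{M_k\}$ may be unbounded and need not be monotone. With $S_k=\sum_{j\le k}1/M_j$, our main result (Theorem \ref{t.exact}) is the following classification for Lipschitz gradients and bounded level sets.
\begin{center}
\begin{tabular}{lll}
\hline
Conclusion & Objectives & Guaranteed if and only if\\
\hline
$\liminf\|g_k\|=0$ & all & $S_k\to\infty$\\
$\lim\|g_k\|=0$ & Kurdyka--{\L}ojasiewicz (KL) & $M_k=O(S_k)$\\
$\lim\|g_k\|=0$ & all & $M_k=O(1)$\\
\hline
\end{tabular}
\end{center}
For monotone methods and nondecreasing $M_k$, the first line is essentially due to Powell and Toint. To our knowledge, the second line and the necessity in the third are new even for monotone methods. The second line gives \eqref{e.lim} for real-analytic and semialgebraic objectives whenever $\|B_k\|=O(\sqrt k)$. We also obtain last-iterate rates, and we remove the step bound of \cite{AG} when the weights stay away from one.

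The main tool is a lower bound on the radius in terms of the current gradient. The bounds in \cite{RB,DHKO} use $\min_{j\le k}\|g_j\|$ instead, and methods such as that of \cite{CLR} tie the radius to $\|g_k\|$ by design. Our bound yields an analogue of Zoutendijk's condition for line searches \cite[Theorem 3.2]{NW}. We combine it with a KL rate argument of the type used by {\sc Attouch \& Bolte} \cite{AB}. KL analyses of nonmonotone descent methods are given in \cite{QP,QTPQ}. They rest on uniform inequalities linking the step length to the decrease and to the gradient, which need not hold here.

Section 2 recalls the nonmonotone terms and the algorithm. Section 3 contains the convergence results, Section 4 proves their sharpness, and Section 5 concludes.

\section{Nonmonotone terms and algorithm}
Fix an integer $N\ge1$ and weights $\eta_k\in[0,1)$. Let $N_k=\min\{k,N\}$, and choose $l(k)\in[k-N_k,k]$ with
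\[
F_k:=\max_{0\le j\le N_k}f_{k-j}=f_{l(k)} .
\]
With $\pi_{k,0}=1$ and $\pi_{k,j}=\eta_{k-1}\cdots\eta_{k-j}$, define the convex combination
\begin{equation}\label{e.bar}
\overline T_k=\sum_{j=0}^{N_k-1}\pi_{k,j}(1-\eta_{k-j-1})f_{k-j}+\pi_{k,N_k}f_{k-N_k}.
\end{equation}
Both terms of \cite{AG} satisfy
\[
T_0=f_0,\qquad T_k=\max\{\overline T_k,f_k\}\quad(k\ge N).
\]
For $0<k<N$, the first is $T_k=f_k+\eta_{k-1}(\overline T_k-f_k)$ and the second is $T_k=F_k$. Everything below applies to both. The first term with $\eta_k\equiv0$ gives the monotone method.

A \emph{trial step} for the radius $\delta$ is a vector $d$ with
\begin{equation}\label{e.cauchy}
\|d\|\le\delta,\qquad q_k(0)-q_k(d)\ge\beta\|g_k\|\min\{\delta,\|g_k\|/\|B_k\|\},
\end{equation}
where $\beta\in(0,1)$ is fixed and $\|g_k\|/0=\infty$. Exact solutions of \eqref{e.sub} satisfy this with $\beta=1/2$ \cite[Theorem 6.3.1]{CGT}. The ratio of a trial step is
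\[
\widehat r_k=\frac{T_k-f(x_k+d)}{q_k(0)-q_k(d)} .
\]

\medskip\noindent
{\bf Algorithm 1} (NMTR \cite{AG}). Choose $x_0$, $\dinit>0$, $0<\mu_1\le\mu_2<1$ and $0<\rho_1<1<\rho_2$. Set $\delta\leftarrow\dinit$. For $k=0,1,\dots$, as long as $g_k\ne0$:
\begin{enumerate}
\item Choose a symmetric matrix $B_k$, and compute a trial step $d$ and its ratio.
\item While $\widehat r_k<\mu_1$, set $\delta\leftarrow\rho_1\delta$ and compute a new trial step and its ratio.
\item Set $\delta_k=\delta$, $d_k=d$ and $x_{k+1}=x_k+d_k$.
\item If $\widehat r_k\ge\mu_2$, set $\delta\leftarrow\rho_2\delta$.
\end{enumerate}

Step 2 is the \emph{inner cycle}, and iteration $k$ is \emph{very successful} if the radius is enlarged in Step 4. As in \cite{AG}, the index $k$ counts accepted steps, whereas \cite{Pow,Toi} also count rejected trials. With $P_k:=q_k(0)-q_k(d_k)>0$, every accepted step satisfies
\begin{equation}\label{e.acc}
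f_{k+1}\le T_k-\mu_1P_k .
\end{equation}

\section{Convergence analysis}
We assume that the algorithm never stops at a stationary point. Let $\LL=\{x\mid f(x)\le f_0\}$. We call $\{M_k\}$ an \emph{envelope} if
\[
M_k\ge1\quad\text{and}\quad M_{k+1}\ge M_k/\rho_2\qquad(k\ge0),
\]
and we set $S_k=\sum_{j=0}^k1/M_j$. The following assumptions will be used.

\medskip\noindent
{\bf (H1)} $f$ is continuously differentiable, $f\ge\flow$, and $g$ is uniformly continuous on $\LL$.\\
{\bf (H2)} $\|B_k\|\le M_k$ for all $k$, where $\{M_k\}$ is an envelope.\\
{\bf (H3)} Either (a) $\eta:=\sup_k\eta_k<1$, or (b) $\|d_k\|\le c\|g_k\|$ for some $c>0$ and all $k$.\\
{\bf (H4)} $\|g(u)-g(v)\|\le L\|u-v\|$ for all $u,v\in\LL$.

\medskip
Assumption (H2) alone is no restriction, since one can take $M_k=\max\{1,\max_{j\le k}\rho_2^{j-k}\|B_j\|\}$. The weights used in the experiments of \cite{AG} satisfy (H3)(a). The first lemma collects facts from \cite{AG}.

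\begin{lem}\label{l.basic}
The sequence $\{F_k\}$ is nonincreasing and $f_k\le T_k\le F_k\le f_0$. In particular, $x_k\in\LL$.
\end{lem}

\begin{proof}
Each $T_k$ is a convex combination of $f_{k-N_k},\dots,f_k$, so $T_k\le F_k$. Then \eqref{e.acc} gives $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$. The inequality $f_k\le T_k$ is immediate except for the first term with $k<N$, where it follows from $\overline T_k\ge f_k$. The latter holds for $k=0$. If it holds for some $k<N-1$, then $f_{k+1}\le T_k\le\overline T_k$, so $\overline T_{k+1}=(1-\eta_k)f_{k+1}+\eta_k\overline T_k\ge f_{k+1}$.
\end{proof}

Next we attach a length to each point of $\LL$. Put $\kappa=\frac23\beta(1-\mu_2)<1$. Call $r\ge0$ \emph{safe} at $x\in\LL$ if
\[
\max\{r,\|g(u)-g(v)\|\}\le\kappa\|g(u)\|\quad\text{for all }u,v\in\LL\text{ with }\|u-x\|\le r,\ \|v-x\|\le r .
\]
The safe numbers form an interval containing $0$. Let $\tau(x)$ be its supremum.

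\begin{lem}\label{l.tau}
Suppose that (H1) and (H2) hold.
\begin{itemize}
\item[(i)] For $x,x'\in\LL$, we have $\tau(x)\le\kappa\|g(x)\|$ and $|\tau(x)-\tau(x')|\le\|x-x'\|$.
\item[(ii)] For each $\varepsilon>0$, $\tau$ is bounded away from zero on $\{x\in\LL\mid\|g(x)\|\ge\varepsilon\}$. Under (H4), $\tau(x)\ge\kappa\|g(x)\|/(3L+1)$.
\item[(iii)] Every trial step at $x_k$ for a radius $\delta<\tau(x_k)/M_k$ has $\widehat r_k\ge\mu_2$. Hence the inner cycle is finite.
\end{itemize}
\end{lem}

\begin{proof}
(i) Taking $u=v=x$ gives the first bound. If $r\ge\|x-x'\|$ is safe at $x$, then $r-\|x-x'\|$ is safe at $x'$. Thus $\tau(x')\ge\tau(x)-\|x-x'\|$, and the second bound follows by symmetry.

(ii) Choose $0<r\le\kappa\varepsilon/2$ such that $\|g(u)-g(v)\|\le\kappa\varepsilon/2$ whenever $u,v\in\LL$ and $\|u-v\|\le2r$. If $\|g(x)\|\ge\varepsilon$, then $\|g(u)\|\ge\varepsilon/2$ for all $u\in\LL$ within distance $r$ of $x$. So $r$ is safe at $x$. Under (H4), take $r=\kappa\|g(x)\|/(3L+1)$ instead. For the corresponding points $u$ we have $\kappa\|g(u)\|\ge(3L+1)r-Lr\ge\max\{r,2Lr\}$, so this $r$ is safe.

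(iii) The radius $\delta$ is safe at $x_k$, and $M_k\delta\le\kappa\|g_k\|$. By \eqref{e.cauchy}, $P:=q_k(0)-q_k(d)\ge\beta\|g_k\|\delta$. Let $\psi(t)=f(x_k+td)$. For every $t\in[0,1]$ with $\psi(t)\le f_0$,
\[
\psi'(t)\le g_k^Td+\kappa\|g_k\|\delta\le-P+\tfrac12M_k\delta^2+\kappa\|g_k\|\delta\le-P+\tfrac32\kappa\|g_k\|\delta\le-\mu_2P .
\]
Since $\psi(0)\le f_0$ and $\psi'<0$ wherever $\psi\le f_0$, we have $\psi\le f_0$ on all of $[0,1]$. Integration gives $f_k-f(x_k+d)\ge\mu_2P$, and $T_k\ge f_k$ gives $\widehat r_k\ge\mu_2$. The inner cycle is finite because $\tau(x_k)>0$ by (ii).
\end{proof}

The next lemma is the key estimate. One step changes $\tau$ by at most $\delta_k$, while a radius that is too small is multiplied by $\rho_2$. The radius therefore keeps pace with $\tau$ even when the gradient increases.

\begin{lem}\label{l.rad}
Suppose that (H1) and (H2) hold. Let $A=1/(\rho_2-1)$, $K_0=\max\{1/\rho_1,\,2\rho_2,\,\|g_0\|/\dinit\}$ and $K=A+K_0$. Then, for all $k$,
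\begin{equation}\label{e.rad}
\delta_k\ge\frac{\tau(x_k)}{KM_k},\qquad P_k\ge\frac{\beta\|g_k\|\tau(x_k)}{KM_k}.
\end{equation}
If (H4) also holds, then
\begin{equation}\label{e.pred}
P_k\ge c_1\frac{\|g_k\|^2}{M_k},\qquad c_1:=\frac{\beta\kappa}{K(3L+1)} .
\end{equation}
\end{lem}

\begin{proof}
We show by induction that $v_k:=\tau(x_k)/\delta_k\le A+K_0M_k$.

If a trial step is rejected at iteration $k$, then the last rejected radius is $\delta_k/\rho_1$, and Lemma \ref{l.tau}(iii) gives $v_k\le M_k/\rho_1$. Suppose that none is rejected. If $k=0$, then $v_0\le\|g_0\|/\dinit\le K_0$. If $k\ge1$, then $\tau(x_k)\le\tau(x_{k-1})+\delta_{k-1}$ by Lemma \ref{l.tau}(i), and there are two cases.

If iteration $k-1$ is not very successful, then $\delta_k=\delta_{k-1}$, and $v_{k-1}\le M_{k-1}$ by Lemma \ref{l.tau}(iii). Hence $v_k\le M_{k-1}+1\le2\rho_2M_k$. If it is very successful, then $\delta_k=\rho_2\delta_{k-1}$ and
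\[
v_k\le\frac{v_{k-1}+1}{\rho_2}\le\frac{A+1}{\rho_2}+K_0\frac{M_{k-1}}{\rho_2}\le A+K_0M_k .
\]
This completes the induction and proves the bound on $\delta_k$. Since also $\|g_k\|/\|B_k\|\ge\tau(x_k)/(KM_k)$, the bound on $P_k$ follows from \eqref{e.cauchy}. Lemma \ref{l.tau}(ii) then gives \eqref{e.pred}.
\end{proof}

\begin{lem}\label{l.win}
Suppose that (H1) holds. For all $k\ge N$,
\begin{equation}\label{e.win1}
\mu_1\min_{k-N\le j\le k}P_j\le F_{k-N}-F_{k+1}.
\end{equation}
Under (H3)(a), we also have
\begin{align}
\mu_1(1-\eta)^NP_k&\le F_k-F_{k+N+1}\qquad(k\ge N),\label{e.win2}\\
\mu_1(1-\eta)\sum_{k\ge N}P_k&\le f_0-\flow .\label{e.win3}
\end{align}
\end{lem}

\begin{proof}
For some $j\in[k-N,k]$ we have $F_{k+1}=f_{j+1}\le F_j-\mu_1P_j\le F_{k-N}-\mu_1P_j$. This is \eqref{e.win1}.

Assume (H3)(a). For $j>k\ge N$, \eqref{e.bar} and $f_j\le F_j\le F_k$ give $T_j\le(1-\eta)f_j+\eta F_k$. Hence $F_k-f_{j+1}\ge(1-\eta)(F_k-f_j)$. Starting from $F_k-f_{k+1}\ge\mu_1P_k$, we obtain $F_k-f_{k+1+i}\ge(1-\eta)^i\mu_1P_k$ for $0\le i\le N$. This proves \eqref{e.win2}.

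For \eqref{e.win3}, we compare $T_k$ with an untruncated average of the type used in \cite{GM}. Set $D_k=f_0$ for $k\le N$, and $D_{k+1}=\eta_kD_k+(1-\eta_k)f_{k+1}$ for $k\ge N$. Then
\[
D_{j+1}\ge\eta_jD_j+(1-\eta_j)f_{j+1}\qquad\text{for all }j\ge0 .
\]
Let $k\ge N$ and suppose that $D_j\ge f_j$ for all $j\le k$, which is true for $k=N$. Applying the last display $N$ times and using $D_{k-N}\ge f_{k-N}$ gives $D_k\ge\overline T_k$. Thus $D_k\ge T_k$, and \eqref{e.acc} yields
\[
f_{k+1}\le D_{k+1}\le D_k-(1-\eta)\mu_1P_k .
\]
By induction this holds for all $k\ge N$, and summation gives \eqref{e.win3}.
\end{proof}

From now on we write $F_*=\lim_kF_k$ and $R_k=F_k-F_*$. By \eqref{e.win1}, $R_k>0$ for every $k$.

\begin{thm}\label{t.sum}
Suppose that (H1)--(H3) hold. Then
\begin{equation}\label{e.bad}
\sum_{k:\ \|g_k\|\ge\varepsilon}\frac1{M_k}<\infty\qquad\text{for every }\varepsilon>0 .
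\end{equation}
If (H4) also holds, then there is a constant $C$ with
\begin{equation}\label{e.key}
\frac{\|g_k\|^2}{M_k}\le C(R_{k-N}-R_{k+N+1})\qquad(k\ge N),
\end{equation}
and $\sum_k\|g_k\|^2/M_k<\infty$. Under (H3)(a) and (H4), there is the following bound, whose right-hand side does not depend on $N$:
\begin{equation}\label{e.zout}
\sum_{k\ge N}\frac{\|g_k\|^2}{M_k}\le\frac{f_0-\flow}{c_1\mu_1(1-\eta)} .
\end{equation}
\end{thm}

\begin{proof}
For $k\ge N$, put $E_k=R_{k-N}-R_{k+N+1}$. By telescoping, $\sum_kE_k\le(2N+1)R_0$. The right-hand sides of \eqref{e.win1} and \eqref{e.win2} are both at most $E_k$.

Assume (H3)(a). Then $P_k=O(E_k)$ by \eqref{e.win2}. On the indices with $\|g_k\|\ge\varepsilon$, \eqref{e.rad} and Lemma \ref{l.tau}(ii) give $1/M_k=O(P_k)$, which proves \eqref{e.bad}. Under (H4), combining \eqref{e.pred} with \eqref{e.win2} and \eqref{e.win3} gives \eqref{e.key} and \eqref{e.zout}.

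Assume (H3)(b). By \eqref{e.win1}, for each $k\ge N$ there is $j\in[k-N,k]$ with $\mu_1P_j\le E_k$. The envelope property gives $M_j\le\rho_2^NM_k$. By the step bound and uniform continuity, for every $\varepsilon>0$ there is $\varepsilon'\in(0,\varepsilon)$ such that $\|g_i\|<\varepsilon'$ implies $\|g_{i+1}\|<\varepsilon$ for all $i$. Using this $N$ times, we find $\varepsilon''>0$, independent of $k$, such that $\|g_k\|\ge\varepsilon$ implies $\|g_j\|\ge\varepsilon''$. For these $k$, \eqref{e.rad} at the index $j$ gives $1/M_k=O(E_k)$, which proves \eqref{e.bad}. Under (H4), we have $\|g_k\|\le(1+Lc)^N\|g_j\|$, and \eqref{e.pred} at the index $j$ gives \eqref{e.key}.
\end{proof}

\begin{cor}\label{c.glob}
Suppose that (H1)--(H3) hold.
\begin{itemize}
\item[(i)] If $\{M_k\}$ is bounded, then $g_k\to0$.
\item[(ii)] If $S_k\to\infty$, then $\liminf\|g_k\|=0$.
\item[(iii)] If $M_k=O(k)$, then for each $\varepsilon>0$ only $o(k)$ indices $j\le k$ have $\|g_j\|\ge\varepsilon$.
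\item[(iv)] If (H3)(b) holds and $g_k\to0$, then no limit point of $\{x_k\}$ is a local maximizer.
\end{itemize}
\end{cor}

\begin{proof}
Parts (i) and (ii) follow from \eqref{e.bad}, and (iii) follows from \eqref{e.bad} and Kronecker's lemma. For (iv) we argue as in \cite{GLL}. Since $d_k\to0$, $x_{k_i}\to\bar x$ implies $x_{l(k_i)}\to\bar x$. Hence $f(x_{l(k_i)})=F_{k_i}>F_*=f(\bar x)$.
\end{proof}

Parts (i) and (iv) contain \cite[Theorem 11]{AG} under the hypotheses used in its proof. Part (ii) requires less than \eqref{e.toint}: for example, it allows $\|B_k\|=k^2$ when $k$ is a power of two and $\|B_k\|\le1$ otherwise. For $M_k=O(k^p)$ with $p<1$, \eqref{e.zout} shows that $O(\varepsilon^{-2/(1-p)})$ accepted steps suffice to reach $\|g_k\|\le\varepsilon$. This is the order found for monotone methods in \cite{LO,DHO}.

We now turn to the full limit for unbounded matrices. The function $f$ has the \emph{KL property} at $\bar x$ if there is a continuous concave function $\varphi$ on some interval $[0,\bar s)$, continuously differentiable on $(0,\bar s)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
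\[
\varphi'\big(f(x)-f(\bar x)\big)\,\|g(x)\|\ge1
\]
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\bar s$. It has \emph{exponent} $\theta$ at $\bar x$ if $\varphi(s)$ can be taken to be a multiple of $s^{1-\theta}$. Real-analytic functions and continuously differentiable semialgebraic functions have the KL property at every point \cite{Loj,Kur}.

\begin{thm}\label{t.kl}
Suppose that (H1)--(H4) hold, $S_k\to\infty$, $\{x_k\}$ is bounded, and $f$ has the KL property at every limit point of $\{x_k\}$. Then
\begin{equation}\label{e.kl1}
R_k=o(1/S_k),\qquad\|g_k\|^2=o(M_k/S_k).
\end{equation}
If $f$ has exponent $\theta\in(1/2,1)$ at these points, then
\begin{equation}\label{e.kl2}
R_k=O\big(S_k^{-1/(2\theta-1)}\big),\qquad\|g_k\|^2=O\big(M_kS_k^{-1/(2\theta-1)}\big).
\end{equation}
In particular, $g_k\to0$ whenever $M_k=O(S_k)$. For $M_k=M(k+1)^p$ with $p\ge0$, we have $g_k\to0$ if $p\le1/2$, and, in the case of exponent $\theta$, if $p<1/(2\theta)$.
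\end{thm}

\begin{proof}
We treat both cases together by putting $\theta=1$ in the first. Let $\sigma=2\theta-1\in(0,1]$ and $\chi_k=\|g_{l(k)}\|/R_k^\theta$.

Every subsequence of $\{x_{l(k)}\}$ has a further subsequence converging to a limit point $\bar x$ of $\{x_k\}$, and $f(\bar x)=F_*$. Concavity gives $s\varphi'(s)\le\varphi(s)$. Hence, eventually along that subsequence,
\[
\|g_{l(k)}\|\ge1/\varphi'(R_k)\ge R_k/\varphi(R_k).
\]
It follows that $\chi_k\to\infty$ in the first case and $\liminf\chi_k>0$ in the second.

Let $J=2N+1$ and $k\ge J$. Applying \eqref{e.key} at the index $l(k)$ and using $M_{l(k)}\le\rho_2^NM_k$, we get
\[
R_{k-J}-R_{k+J}\ge\frac{\chi_k^2R_k^{2\theta}}{C\rho_2^NM_k}.
\]
If $R_{k-J}\le2R_k$, then convexity of $s\mapsto s^{-\sigma}$ gives
\[
R_{k+J}^{-\sigma}-R_{k-J}^{-\sigma}\ge\sigma R_{k-J}^{-2\theta}(R_{k-J}-R_{k+J})\ge\frac{\sigma\chi_k^2}{4C\rho_2^NM_k}.
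\]
Otherwise, $R_{k+J}^{-\sigma}-R_{k-J}^{-\sigma}\ge(1-2^{-\sigma})R_k^{-\sigma}$. Since $M_k\ge1$, in either event
\[
R_{k+J}^{-\sigma}-R_{k-J}^{-\sigma}\ge\frac{\omega_k}{M_k},\qquad
\omega_k:=\min\Big\{\frac{\sigma\chi_k^2}{4C\rho_2^N},\ (1-2^{-\sigma})R_k^{-\sigma}\Big\}.
\]
As $R_k\to0$, we have $\omega_k\to\infty$ in the first case and $\liminf\omega_k>0$ in the second. For $k\ge2J$, telescoping and the monotonicity of $\{R_k\}$ give
\[
2JR_k^{-\sigma}\ge\sum_{j=J}^{k-J}\frac{\omega_j}{M_j},\qquad\text{while}\qquad\sum_{j=J}^{k-J}\frac1{M_j}\ge S_k-2J .
\]
Because $S_k\to\infty$, the quotient $R_k^{-\sigma}/S_k$ tends to infinity in the first case and is bounded away from zero in the second. This proves the estimates for $R_k$.

By \eqref{e.key}, $\|g_k\|^2\le CM_kR_{k-N}$. Together with $S_{k-N}\ge S_k-N$, this proves the estimates for $g_k$. The last claims follow because $S_k$ has order $k^{1-p}$ when $M_k=M(k+1)^p$ and $p<1$.
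\end{proof}

Note that $M_k=O(S_k)$ already implies $S_k\to\infty$. Indeed, if $\{S_k\}$ were bounded, then $\{M_k\}$ would be bounded, and so $\sum1/M_k$ would diverge.

Faster growth is possible if, for some $b>0$,
\begin{equation}\label{e.pd}
P_k\ge b\|d_k\|^2\qquad\text{for all }k .
\end{equation}
This holds when $B_k\succeq2bI$ and \eqref{e.sub} is solved exactly. In that case $t=1$ minimizes $q_k(td_k)$ on $[0,1]$, so $g_k^Td_k+d_k^TB_kd_k\le0$ and $P_k\ge\frac12d_k^TB_kd_k$.

\begin{thm}\label{t.pd}
Suppose that the assumptions of Theorem \ref{t.kl} hold with $M_k=M(k+1)^p$, $0\le p<1$, and that (H3)(a) and \eqref{e.pd} hold. Then $\|g_k\|^2=O(k^{p/2}R_k)$. Hence $g_k\to0$ if $p\le2/3$, and, in the case of exponent $\theta$, if $p<2/(2\theta+1)$.
\end{thm}

\begin{proof}
Summing \eqref{e.win2} gives $\sum_{j\ge k}P_j=O(R_k)$. By \eqref{e.pred}, some $i\in[k,2k]$ therefore satisfies $\|g_i\|^2=O(k^{p-1}R_k)$. Multiplying \eqref{e.pred} by \eqref{e.pd} gives $\|g_j\|\|d_j\|\le(M_j/(bc_1))^{1/2}P_j$. Moreover,
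\[
\|g_j\|^2-\|g_{j+1}\|^2\le2g_j^T(g_j-g_{j+1})\le2L\|g_j\|\|d_j\| .
\]
Summation over $k\le j<i$ yields
\[
\|g_k\|^2\le\|g_i\|^2+2L\Big(\frac{M_{2k}}{bc_1}\Big)^{1/2}\sum_{j\ge k}P_j=O(k^{p/2}R_k).
\]
Finally, insert $R_k=o(k^{p-1})$ from \eqref{e.kl1}, or $R_k=O(k^{-(1-p)/(2\theta-1)})$ from \eqref{e.kl2}.
\end{proof}

\section{Sharpness of the conditions}
We now show that the growth conditions of Section 3 cannot be relaxed. As is usual for worst-case examples (see, e.g., \cite{LO,DHO}), we prescribe the iterates first and then fit the data to them.

Throughout this section $\beta\le1/2$, and $\dinit$ is chosen as part of each example. The convention $\dinit=\|g_0\|$ of \cite{AG} can be met by multiplying $f$ and all $B_k$ by a large constant. This preserves the iterates and ratios and changes $M_k$ only by a constant factor.

\begin{lem}\label{l.real}
Let $f$ be continuously differentiable on $\R^3$, and let $\{x_k\}$ be a bounded sequence with $g_k\ne0$. Put $d_k=x_{k+1}-x_k$ and $\lambda_k=-g_k^Td_k$, and suppose that
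\begin{equation}\label{e.real}
2\|g_k\|^2\le M_k\lambda_k,\qquad f_k-f_{k+1}\ge\lambda_k/2\qquad(k\ge0).
\end{equation}
Then, for $\dinit\ge\sup_k\|d_k\|$ and any values of the other parameters, $\{x_k\}$ is a run of Algorithm 1 in which every step solves \eqref{e.sub} exactly and
\begin{equation}\label{e.eig}
\tfrac12\min\{1,\lambda_k/\|d_k\|^2\}\,I\preceq B_k\preceq M_kI .
\end{equation}
\end{lem}

\begin{proof}
Take
\[
B_k=\frac{g_kg_k^T}{\lambda_k}+\frac{M_k}2\Big(I-\frac{d_kd_k^T}{\|d_k\|^2}\Big).
\]
Both summands are positive semidefinite with norm at most $M_k/2$. A plane containing $g_k$ and $d_k$ is invariant under $B_k$, and the restriction of $B_k$ to it has determinant $M_k\lambda_k/(2\|d_k\|^2)$. Both eigenvalues on this plane are thus at least $\lambda_k/(2\|d_k\|^2)$. The third eigenvalue is $M_k/2$, which proves \eqref{e.eig}.

Since $B_kd_k=-g_k$, the step $d_k$ minimizes $q_k$ on $\R^3$, and $P_k=\lambda_k/2$. By induction, $d_k$ is feasible, its ratio is at least one because $T_k\ge f_k$, and the radius never decreases.
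\end{proof}

Our objectives have the form
\begin{equation}\label{e.test}
f(t,y,z)=h(t)+W(y,z),\qquad W(y,z)=V(y)+ayz+\tfrac12z^2,\qquad0<a\le1 .
\end{equation}
Here $V$ is one of
\[
V_1(y)=y^2(1-y)^2,\qquad V_2(y)=\max\{|y|-1,0\}^4 .
\]
The function $h$ is even and coercive, has a locally Lipschitz derivative, and satisfies $h(0)=0$ and $h'>0$ on $(0,\infty)$.

\begin{lem}\label{l.test}
The function \eqref{e.test} is coercive and satisfies (H1) and (H4). If $h$ is convex, then $f$ has the KL property everywhere. If $h$ is a multiple of $t^{2m}$, then $f$ has exponent $1-1/(2m)$ everywhere.
\end{lem}

\begin{proof}
We have $W=V(y)-\frac12a^2y^2+\frac12(z+ay)^2$, so $f$ is coercive. Its gradient is locally Lipschitz, which gives (H1) and (H4). The KL claims are trivial at nonstationary points.

The stationary points of $W$ satisfy $z=-ay$ and $V'(y)-a^2y=0$, and the Hessian determinant of $W$ is $V''(y)-a^2$. For $V_1$, the equation is $y(4y^2-6y+2-a^2)=0$, whose roots are simple. For $V_2$, the determinant is $-a^2$ at $y=0$ and $3a^2|y|/(|y|-1)-a^2>0$ at any other root. Hence every stationary point $\bar w$ of $W$ is nondegenerate, and $|W-W(\bar w)|\le C_W\|\nabla W\|^2$ near $\bar w$ for some $C_W>0$.

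Let $x=(t,w)$ be near $(0,\bar w)$, with $s=f(x)-f(0,\bar w)>0$. Then $h(t)\ge s/2$ or $W(w)-W(\bar w)\ge s/2$. For convex $h$ it follows that
\[
\|g(x)\|\ge\min\Big\{h'\big(h^{-1}(s/2)\big),\ \sqrt{s/(2C_W)}\Big\},
\]
where $h^{-1}$ is the inverse of $h$ on $[0,\infty)$. So the KL inequality holds with the concave function $\varphi(s)=2h^{-1}(s/2)+\sqrt{8C_Ws}$. If $h$ is a multiple of $t^{2m}$, the minimum above has order $s^{1-1/(2m)}$ as $s\to0$.
\end{proof}

We use iterates $x_k=(t_k,y_k,0)$, where $t_k$ decreases strictly to zero, $y_k\in\{0,1\}$ if $V=V_1$, and $y_k\in[0,1]$ if $V=V_2$. Put $\gamma_k=h'(t_k)$ and $s_k=t_k-t_{k+1}$. Then
\[
f_k=h(t_k),\qquad g_k=(\gamma_k,0,ay_k),\qquad d_k=(-s_k,\,y_{k+1}-y_k,\,0),\qquad\lambda_k=\gamma_ks_k ,
\]
and \eqref{e.real} becomes
\begin{equation}\label{e.cond}
2(\gamma_k^2+a^2y_k^2)\le M_k\gamma_ks_k,\qquad h(t_k)-h(t_{k+1})\ge\gamma_ks_k/2 .
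\end{equation}
If \eqref{e.cond} holds and $y_k=1$ infinitely often, we obtain a run with $\limsup\|g_k\|\ge a$.

\subsection{General envelopes}

\begin{thm}\label{t.exact}
Fix an envelope $\{M_k\}$ and all parameters of Algorithm 1 other than $x_0$ and $\dinit$, with $\sup_k\eta_k<1$. Consider all infinite runs with $\|B_k\|\le M_k$, on all problems \eqref{e.prob} for which (H1) and (H4) hold and $\LL$ is bounded.
\begin{itemize}
\item[(i)] All these runs satisfy $\liminf\|g_k\|=0$ if and only if $S_k\to\infty$.
\item[(ii)] All these runs on objectives having the KL property everywhere satisfy $g_k\to0$ if and only if $M_k=O(S_k)$.
\item[(iii)] All these runs satisfy $g_k\to0$ if and only if $\{M_k\}$ is bounded.
\end{itemize}
The conditions remain necessary if $n\le3$, every $B_k$ is positive definite, and \eqref{e.sub} is solved exactly.
\end{thm}

\begin{proof}
Sufficiency follows from Corollary \ref{c.glob} and Theorem \ref{t.kl}. We prove necessity.

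For (i), suppose that $\sum1/M_k<\infty$. Take $f(x)=x^2/4$ on $\R$, $x_0=\dinit=1$ and $B_k=M_k$. The model minimizers are feasible and have ratio at least one. So $x_k=\prod_{j<k}(1-1/(2M_j))$, which has a positive limit.

Parts (ii) and (iii) share one construction. Suppose that we have indices $k_1<k_2<\cdots$ and positive numbers $\gamma_k\to0$ with
\begin{equation}\label{e.three}
\sum_k|\gamma_k-\gamma_{k+1}|<\infty,\qquad\sum_k\frac{\gamma_k}{M_k}<\infty,\qquad\sum_i\frac1{\gamma_{k_i}M_{k_i}}<\infty .
\end{equation}
Take $V=V_1$ and $a=1$. Let $y_k=1$ if $k$ is one of the $k_i$, and $y_k=0$ otherwise. Define
\[
s_k=\frac{2(\gamma_k^2+y_k^2)}{\gamma_kM_k}+|\gamma_k-\gamma_{k+1}|,\qquad t_k=\sum_{j\ge k}s_j .
\]
The series converges by \eqref{e.three}. Let $h$ be the even function with $h(0)=h'(0)=0$ whose derivative equals $\gamma_k$ at $t_k$, is affine on each $[t_{k+1},t_k]$, and equals $\gamma_0+t-t_0$ for $t\ge t_0$. Since $s_k\ge|\gamma_k-\gamma_{k+1}|$ and $\gamma_k\to0$, the derivative $h'$ is $1$-Lipschitz. The first inequality of \eqref{e.cond} holds by the choice of $s_k$. The second holds because $h(t_k)-h(t_{k+1})=(\gamma_k+\gamma_{k+1})s_k/2$. We thus obtain a run with $\limsup\|g_k\|\ge1$. If $\{\gamma_k\}$ is nonincreasing, then $h$ is convex, and $f$ has the KL property by Lemma \ref{l.test}.

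For (ii), suppose that $M_k/S_k$ is unbounded. Choose $k_i$ with $M_{k_i}\ge4^iS_{k_i}$, and put
\[
\gamma_k=\sum_{i:\ k_i\ge k}\frac{2^{-i}}{S_{k_i}} .
\]
This sequence is positive, nonincreasing, and tends to zero. Exchanging the order of summation gives $\sum_k\gamma_k/M_k=\sum_i2^{-i}=1$. Also $\gamma_{k_i}M_{k_i}\ge2^i$, so \eqref{e.three} holds.

For (iii), suppose that $\{M_k\}$ is unbounded. Choose $k_i$ with $M_{k_i}\ge4^i$. Put $\gamma_{k_i}=2^{-i}$, and $\gamma_k=2^{-k}$ for all other $k$. Then $\sum\gamma_k<\infty$ and $\gamma_{k_i}M_{k_i}\ge2^i$, so \eqref{e.three} holds again.
\end{proof}

\subsection{Polynomial and semialgebraic objectives}
The next result shows that convergence can fail at the endpoints $p=1/(2\theta)$ and $p=2/(2\theta+1)$ excluded in Theorems \ref{t.kl} and \ref{t.pd}.

\begin{thm}\label{t.power}
Let $m\ge2$ be an integer and $\theta=1-1/(2m)$. In each case below there are a coercive function $f$ on $\R^3$, with exponent $\theta$ everywhere, and a run with exact steps, $0\prec B_k\preceq(k+1)^pI$ and $\limsup\|g_k\|>0$:
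\begin{itemize}
\item[(i)] $p=1/(2\theta)$, and $f$ is a polynomial of degree $2m$;
\item[(ii)] $p=1/(2\theta)$, $f$ is $C^2$ and semialgebraic, and $\|d_k\|=O(\|g_k\|)$;
\item[(iii)] $p=2/(2\theta+1)$, $f$ is $C^2$ and semialgebraic, and $\inf_k\lambda_{\min}(B_k)>0$.
\end{itemize}
Letting $m\to\infty$ shows that the exponents $1/2$ in Theorem \ref{t.kl} and $2/3$ in Theorem \ref{t.pd} cannot be increased.
\end{thm}

\begin{proof}
Write $\bar k=k+1$ and $M_k=\bar k^p$, and take $h(t)=at^{2m}/(2m)$ in \eqref{e.test}. Put
\[
\alpha=\frac{1-p}{2m-2},\qquad\nu=2m\alpha,\qquad\text{so that}\quad2(\alpha-\nu)=p-1-\nu .
\]
Then $\nu=p$ in cases (i) and (ii), and $\nu=p/2$ in case (iii). In all cases $0<\alpha<\nu\le p<1$. We choose $V$, $y_k$ and auxiliary numbers $e_k\in[y_k^2,1]$ as follows.
\begin{itemize}
\item[(i)] Take $V=V_1$. Let $y_k=e_k=1$ if $k$ is a power of two, and $y_k=e_k=0$ otherwise.
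\item[(ii)] Take $V=V_2$, $y_k=2^{k-k^+}$ and $e_k=y_k^2$, where $k^+$ is the least element of $\{1,2,4,\dots\}$ with $k^+\ge k$.
\item[(iii)] Take $V=V_2$ and $w_i=\lceil2^{i\nu}\rceil$. Fix $i_0$ such that $w_i\le2^{i-2}$ for all $i\ge i_0$. On the disjoint windows $|k-2^i|\le w_i$, $i\ge i_0$, let $y_k=1-|k-2^i|/w_i$ and $e_k=1$. Elsewhere let $y_k=e_k=0$.
\end{itemize}
In each case $y_k=1$ infinitely often. The indices associated with $2^i$ are at least $2^{i-1}$ for $i\ge1$, and they contribute $O(2^i)$ to the series $\sum_k\bar k^{1+\nu-p}e_k$. Its partial sums up to $k$ are therefore $O(\bar k)$. Define
\[
\xi_0=2,\qquad\xi_{k+1}=\xi_k+1+\bar k^{1+\nu-p}e_k,\qquad t_k=\xi_k^{-\alpha}.
\]
Then $\bar k+1\le\xi_k=O(\bar k)$ and $\xi_{k+1}\le2\xi_k$. Since $\gamma_k=a\xi_k^{\alpha-\nu}$ and $\nu-\alpha<1$, we have $\gamma_{k+1}\ge\gamma_k/2$. Convexity gives $h(t_k)-h(t_{k+1})\ge\gamma_{k+1}s_k$, which proves the second inequality of \eqref{e.cond}.

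Let $\asymp$ denote equality up to positive factors bounded above and below independently of $k$ and $a$. By the mean value theorem,
\begin{equation}\label{e.order}
s_k\asymp\bar k^{-1-\alpha}+\bar k^{\nu-p-\alpha}e_k,\qquad
\lambda_k=\gamma_ks_k\asymp a\big(\bar k^{-1-\nu}+\bar k^{-p}e_k\big).
\end{equation}
Consequently,
\[
M_k\gamma_ks_k\asymp a\big(\bar k^{p-1-\nu}+e_k\big),\qquad\text{while}\qquad\gamma_k^2+a^2y_k^2\le a^2\big(\bar k^{p-1-\nu}+e_k\big).
\]
So the first inequality of \eqref{e.cond} holds for all $k$ once $a$ is small enough. Fix such an $a$. Lemmas \ref{l.real} and \ref{l.test} now provide the run and the exponent, which completes case (i).

In case (ii), $|y_{k+1}-y_k|\le y_k$, and \eqref{e.order} gives $s_k=O(\bar k^{-1}+e_k)=O(\gamma_k+y_k)$. Hence $\|d_k\|=O(\|g_k\|)$.

In case (iii), \eqref{e.order} gives $s_k=O(\bar k^{-\nu-\alpha})=O(\gamma_k)$, so $s_k^2=O(\lambda_k)$. Also $(y_{k+1}-y_k)^2=O(\bar k^{-p}e_k)=O(\lambda_k)$. Thus $\|d_k\|^2=O(\lambda_k)$, and \eqref{e.eig} bounds $\lambda_{\min}(B_k)$ away from zero.
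\end{proof}

Finally, (H3) cannot be omitted, even for bounded matrices and a convex quadratic.

\begin{exam}
Let $f(x)=x^2/2$, $N=1$, $\dinit=3$ and $u_i=1+2^{-i}$ for $i\ge0$. Choose $\eta_{2i}<1$ with $\eta_{2i}u_i^2>u_{i+1}^2$. The other weights are arbitrary. Then choose $\varepsilon_i\in(0,1-\mu_2]$ with
\[
\varepsilon_i(u_{i+1}+\varepsilon_i)\le\eta_{2i}u_i^2-u_{i+1}^2 .
\]
Set $x_{2i}=u_i$, $x_{2i+1}=-\varepsilon_i$ and $B_k=-g_k/d_k\in(0,1)$. Each $d_k$ minimizes $q_k$, and $|d_k|\le3$. From $T_{2i}\ge f_{2i}$ we get $\widehat r_{2i}\ge1-\varepsilon_i/u_i\ge\mu_2$. From $T_{2i+1}\ge\eta_{2i}u_i^2/2$ we get $\widehat r_{2i+1}\ge1$. So this is a run of Algorithm 1, and $g_{2i}>1$ for all $i$.
\end{exam}

\section{Concluding remarks}
We have extended the first-order convergence theorem of \cite{AG} to unbounded model Hessians and determined how far such an extension can go. For KL objectives the exact condition is $M_k=O(S_k)$, which for power growth means $p\le1/2$. The threshold becomes $2/3$ for uniformly positive definite models that are minimized exactly. Under linear growth the full limit can fail, but for each $\varepsilon>0$ the iterations with $\|g_k\|\ge\varepsilon$ have density zero.

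The matrices in Section 4 are chosen adversarially, so a particular quasi-Newton update may converge beyond these thresholds. Deciding this for the BFGS and SR1 updates is a natural next step. It would also be useful to extend Lemma \ref{l.rad} to the other radius rules treated in \cite{RB}, and to find the corresponding thresholds for second-order stationarity.

\end{document}
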